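\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,mathrsfs,enumerate}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\te}{\hfill $\Box$\medskip}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Discounted Stochastic Games under Prospect Theory with Shared and Delayed Signals: A Necessary and Sufficient Condition for Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies nonzero-sum nonstationary discounted stochastic games whose players follow prospect theory (PT). Wu and Zhang proved that such a game has a Markov Nash equilibrium when each player controls an independent finite chain and observes nothing else. We keep the finite private states and actions, but allow coupled transitions and signals with values in arbitrary Borel spaces. Each signal reaches each player at a prescribed time, or never. We determine exactly which observation patterns guarantee an equilibrium. Call a pattern ordered if every signal seen by two players is eventually seen by all, and is comparable with every other signal, in the sense that one of the two is never known without the other. If the pattern is ordered, every game whose signals have joint densities has an exact Nash equilibrium. The densities are not needed when no signal is private, and the equilibrium can be chosen Markov when the game is decentralized. If the pattern is not ordered, some game with this pattern and with independent signals has no Nash equilibrium. Finally, the results are applied to prosumers in the smart grid whose generation depends on a common weather process, reported to them with different delays.
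\end{abstract}

\noindent\textbf{Keywords:} Stochastic game, prospect theory, Nash equilibrium, delayed information, smart grid

\section{Introduction}

A signal in a stochastic game may be of three kinds: 1) private (one player sees it); 2) public (all players see it at once); 3) partly shared (only some players see it, or they see it at different times). Decentralized stochastic games, introduced by Altman et al \cite{altman}, use only the first kind. Every player observes and controls a separate finite chain, and the players interact through their payoffs. Etesami et al \cite{etesami} bring prospect theory (PT) \cite{kahneman} into this model under the average criterion. Wu and Zhang \cite[Theorem 1]{wu} treat the nonstationary discounted criterion under PT, and obtain a Markov Nash equilibrium for each initial state. Their theorem is the starting point of this paper. Recent work on the model, such as \cite{etesami2026}, concerns learning and retains the finite independent chains. For games in which all variables are finite, Tang et al \cite{tang} obtain equilibria based on compressed information without such independence.

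Independence is a strong requirement in the smart grid. Neighbouring prosumers live under the same weather and may read the same price index. These variables are continuous, and they need not reach everybody at the same time. Once two players condition on the same atomless variable, the fixed point argument of \cite{wu} breaks down. Their strategy sets are compact in a weak topology, and the product of their strategies is not continuous in that topology.

For expected utility, the three kinds of signals have been studied separately. When the whole history is public, Mertens and Parthasarathy \cite{mp} construct subgame-perfect equilibria on general state spaces. He and Sun \cite{he} and Barelli and Duggan \cite{barelli} show that atomless moves of nature can replace public randomization. Bergin and Bernhardt \cite{bergin} study public shocks in games with a continuum of players. For private signals, Milgrom and Weber \cite{milgrom} and Balder \cite{balder} prove existence under absolutely continuous information, and Greinecker et al \cite{greinecker} treat multistage games under a dynamic condition of this type. Absolutely continuous information does not allow two players to see the same atomless variable. Myerson and Reny \cite{myerson} consider a broad class of multistage games, with approximate equilibria. For partly shared signals, Simon \cite{simon} and Hellman \cite{hellman} give one-stage games without equilibria. The closest positive result is due to Jacobovic et al \cite{jacobovic}, who establish equilibrium existence in one-stage games with nested information and raise the multistage problem.

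We allow all three kinds of signals in one game. The contributions are the following.
\begin{enumerate}[1)]
\item We prove that an exact Nash equilibrium under PT exists for every \emph{ordered} observation pattern (Theorem \ref{thm1}). The transitions may be coupled, the signals may depend on the actions, their laws may have atoms, and the data need only be measurable in the signals. No public randomization is added. The theorem of \cite{wu} is the decentralized case without signals.
\item We prove that the condition is necessary. Every pattern that is not ordered carries a game without a Nash equilibrium (Theorem \ref{thm2}). To our knowledge, this characterization is new even for expected utility.
\item We remove the independence of generation from the prosumer model of \cite{wu}. Weather reports may arrive with arbitrary individual delays. When a real-time price index is published as well, the pattern is ordered exactly when the delays differ by at most one period (Proposition \ref{prop1}).
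\end{enumerate}
As in \cite{wu}, the action sets are finite and the solution concept is Nash equilibrium. We do not claim the refinements or the compact action sets of \cite{mp,he,greinecker}.

Section \ref{sec2} describes the model. Sections \ref{sec3} and \ref{sec4} prove sufficiency and necessity. Section \ref{sec5} returns to the smart grid, and Section \ref{sec6} concludes.

\section{The Model of Stochastic Games with Signals}\label{sec2}

\noindent\textbf{Notation}: A Borel space is a nonempty Borel subset of a Polish space. For a finite set $X$, $|X|$ is its cardinality, and for a nonnegative vector $\nu$, $|\nu|$ is the sum of its entries. A \emph{convex compactum} is a nonempty, compact, convex and metrizable subset of a locally convex Hausdorff space. A \emph{Kakutani correspondence} has a closed graph and nonempty convex values. A function $f(h,x)$ is \emph{Carath\'eodory} if it is Borel in $h$ and continuous in $x$.

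The players form the set $N=\{1,\dots,n\}$, $n\ge2$, and time runs through $T=\{1,2,\dots\}$. The game
\begin{equation}\label{model}
\left\{(S_i,A_i,r^i_t,v_i,w_i)_{i\in N,t\in T},\ (Z_e,d_e,\tau_e^i)_{e\in\mathcal E,i\in N},\ (q_t)_{t\ge0},\ \beta\right\}
\end{equation}
has the following components.
\begin{enumerate}
\item $S_i$ and $A_i$ are the nonempty finite state and action sets of player $i$, with products $\bs S$ and $\bs A$. The state and action at time $t$ are $X^i_t$ and $A^i_t$. We write $\eta^i_t=(X^i_1,A^i_1,\dots,X^i_t,A^i_t)\in H^i_t:=(S_i\times A_i)^t$, and $H^i_0=\{\emptyset\}$.
\item $\mathcal E$ is an at most countable set of signals. Signal $e$ takes values in a Borel space $Z_e$ and is drawn at date $d_e\in T$. Each date has finitely many signals. Player $i$ learns signal $e$ just before acting at time $\tau^i_e\ge d_e$, where $\tau^i_e=\infty$ means never. The vector of signals with $\tau_e^i\le t$ is denoted by $o^i_t$.
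\item $q_0$ is the joint law of $\bs X_1$ and the signals of date $1$. For $t\ge1$, the Borel kernel $q_t$ gives the joint law of $\bs X_{t+1}$ and the signals of date $t+1$, as a function of $\bs X_t$, $\bs A_t$ and all earlier signals. It need not have product form.
\item $r^i_t(o^i_t,\bs s,\bs a)$ is the payoff, $v_i$ is the valuation function, and $w_i:[0,1]\to[0,1]$ is a continuous weighting function. The functions $v_i\circ r^i_t$ are Borel and uniformly bounded.
\item $\beta\in(0,1)$ is the discount factor.
\end{enumerate}

\begin{definition}
A strategy $\pi^i$ of player $i$ is a sequence of Borel kernels $\pi^i_t(\cdot|o^i_t,\eta^i_{t-1},X^i_t)$ on $A_i$. It is Markov if $\pi^i_t$ depends only on $(o^i_t,X^i_t)$.
\end{definition}

A profile $\bs\pi$ determines a law $\PP^{\bs\pi}$ of the signals, states and actions by the Ionescu-Tulcea theorem. Following \cite{etesami,wu}, a player distorts the probabilities of the states and actions of the others. These probabilities are now conditional on what the player knows.

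\begin{definition}
Let $b^i_t$ be the conditional law of $(\bs X^{-i}_t,\bs A^{-i}_t)$ given $(o^i_t,\eta^i_t)$ under $\PP^{\bs\pi}$, and put
\begin{equation}\label{u}
u^i_t(o,s^i,a^i,b):=\sum_{\bs s^{-i},\bs a^{-i}}w_i\big(b(\bs s^{-i},\bs a^{-i})\big)\,v_i\big(r^i_t(o,\bs s,\bs a)\big).
\end{equation}
The expected prospect of player $i$ at time $t$ is $U^i_t(\bs\pi):=\E^{\bs\pi}[u^i_t(o^i_t,X^i_t,A^i_t,b^i_t)]$, and the criterion is $V_i(\bs\pi):=\sum_{t\ge1}\beta^{t-1}U^i_t(\bs\pi)$. The profile $\bs\pi$ is a Nash equilibrium if $V_i(\bs\pi)\ge V_i(\gamma,\bs\pi^{-i})$ for every player $i$ and every strategy $\gamma$ of that player.
\end{definition}

We fix a constant $\bar u$ with $|u^i_t|\le\bar u$ for all $i$ and $t$.

\begin{definition}
The game is decentralized if two conditions hold for every $t\ge0$. The law of the new signals under $q_t$ depends only on the earlier signals. Given all these signals and $(\bs X_t,\bs A_t)$, the new state has the law $\prod_i q^i_t(\cdot|o^i_{t+1},X^i_t,A^i_t)$, where $(X^i_0,A^i_0)$ is omitted.
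\end{definition}

\begin{remark}\label{rem1}
A decentralized game with $\mathcal E=\emptyset$ and a given initial state is the game of \cite{wu}, with the same criterion. Theorem 1 of \cite{wu} also provides one profile for all initial states. That profile reads the initial states of all players, so they must be announced. (Otherwise, a player who is paid for guessing the initial state of another has no rule that is always optimal.) In our model the announcement is a signal with full support on $\bs S$, seen by everybody at time $1$.
\end{remark}

The family $(d_e,\tau^i_e)_{e\in\mathcal E,i\in N}$ is the \emph{observation pattern}. The \emph{audience} of signal $e$ is
\[
D_e:=\{(i,t)\in N\times T: t\ge\tau^i_e\}.
\]
A signal is \emph{private} if exactly one player ever learns it, and \emph{shared} if at least two players do. Signals that nobody learns are allowed.

\begin{definition}
The pattern is ordered if every shared signal $e$ satisfies:
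\begin{enumerate}[(O1)]
\item $\tau^i_e<\infty$ for all $i\in N$;
\item for every $e'\in\mathcal E$, either $D_e\subset D_{e'}$ or $D_{e'}\subset D_e$.
\end{enumerate}
\end{definition}

This definition puts no restriction on the information carried by the finite states. However, two private signals could be copies of each other, and thus a shared signal in disguise. The usual condition of \cite{milgrom} prevents this.

\begin{assumption}\label{ass1}
There are probability measures $\lambda_e$ on $Z_e$ such that, for every $t\ge0$ and every value of its arguments, the law of the new signals under $q_t$ is absolutely continuous with respect to $\bigotimes_{e:d_e=t+1}\lambda_e$.
\end{assumption}

\section{The Existence of Nash Equilibria}\label{sec3}

With delays, a recursion in time is not available, since the payoff of one player depends on decisions that others have based on more signals. We use a recursion in the number of shared signals known. We first recall four known facts. For a correspondence $F$, $\int F\,d\mu$ denotes the set of integrals of its Borel selections.

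\begin{lemma}\label{tools}
Let $X,Z$ be Borel spaces and let $\mu$ be a finite measure on $Z$.
\begin{enumerate}[(a)]
\item {\rm\cite[Theorem 18.18]{kechris}} Let $K$ be a compact metric space, and let $E\subset X\times K$ be Borel with compact sections. Then the projection of $E$ on $X$ is Borel, and $E$ has a Borel selection on it.
\item {\rm\cite[Section D.II.4]{hildenbrand}} If $\mu$ is atomless, then $\int F\,d\mu$ is convex for every $F:Z\twoheadrightarrow\R^d$.
\item {\rm\cite{artstein}} If $f_k:Z\to\R^d$ are Borel and uniformly bounded and $\int f_k\,d\mu\to c$, then $c=\int f\,d\mu$ for a Borel $f$ such that $f(z)$ is a limit point of $(f_k(z))_k$ for $\mu$-almost every $z$.
\item {\rm\cite{mertens}} Let $F:X\times Z\twoheadrightarrow\R^d$ be bounded, with a Borel graph and nonempty compact values, and let $P(dz|x)$ be a Borel stochastic kernel. Then $\{(x,c):c\in\int F(x,z)P(dz|x)\}$ is Borel. For $(x,c)$ in this set there is a jointly Borel $f(x,c,z)\in F(x,z)$ with $\int f(x,c,z)P(dz|x)=c$.
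\end{enumerate}
\end{lemma}

The next lemma replaces the fixed point argument of \cite[Lemma 1]{wu}. Its scheme, a backward recursion on sets followed by a forward selection, comes from \cite{mp,he}, and so does the convexification by atomless moves. Here the continuation sets depend on earlier unobserved decisions, and they need not be convex at the atoms. Property (ii) in the proof deals with this.

\begin{lemma}\label{fix}
Let $\zeta_1,\zeta_2,\dots$ be random elements of Borel spaces, and put $h_m=(\zeta_1,\dots,\zeta_m)$, with $h_0$ constant. For each $m\ge0$, let the following be given:
\begin{enumerate}[(a)]
\item a convex compactum $K_m$, with $K^m:=K_0\times\dots\times K_m$;
\item an integer $m'>m$ and a Carath\'eodory function $G_m(h_{m'},x)$, $x\in K^{m'}$, with values in a finite-dimensional compact box $Q_m$;
\item a correspondence $\Gamma_m(h_m,x,c)\subset K_m$, $(x,c)\in K^m\times Q_m$, that has a Borel graph and is Kakutani in $(x,c)$ for every $h_m$.
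\end{enumerate}
Then there are Borel maps $\xi_m=\xi_m(h_m)\in K_m$ such that, almost surely,
\begin{equation}\label{system}
\xi_m\in\Gamma_m\Big(h_m,\xi_0,\dots,\xi_m,\ \E\big[G_m(h_{m'},\xi_0,\dots,\xi_{m'})\,\big|\,h_m\big]\Big),\qquad m\ge0 .
\end{equation}
\end{lemma}
{\it Proof:} \emph{Step 1: reduction.} For each $l$ with $l<m\le l'$, add to $K_m$ a coordinate $y_{l,m}\in Q_l$. Require $y_{l,m}=G_l$ if $m=l'$, and $y_{l,m}=\E[y_{l,m+1}|h_m]$ if $m<l'$. In $\Gamma_m$, use $\E[y_{m,m+1}|h_m]$ as the last argument. Finitely many coordinates are added at each level, and a solution of the new system solves (\ref{system}) by the tower property. Hence we may assume that $G_m=y(x_{m+1})$ for a continuous map $y:K_{m+1}\to\R^d$, where $y$ and $d$ depend on $m$. Composing with the nearest point projection on the box, we define $\Gamma_m$ for all $c\in\R^d$. Let $P_m(dz|h)$ be a regular conditional law of $\zeta_{m+1}$ given $h_m=h$.

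\emph{Step 2: good sets.} Let $E$ be a set of pairs $(h,x)$, where $h$ is a value of $h_m$ and $x\in K^m$. We say that $E$ is \emph{good at level $m$} if:
\begin{enumerate}[(i)]
\item $E$ is Borel, and its section at every $h$ is compact;
\item for every $h$ there are a convex compactum $L$, a continuous map $\psi:L\to K_m$ and a Kakutani correspondence $\Psi:K^{m-1}\times L\twoheadrightarrow L$ such that $l\in\Psi(x,l)$ implies $(h,x,\psi(l))\in E$.
\end{enumerate}
Here $K^{-1}$ is a point, and no measurability in $h$ is required in (ii). By the Kakutani-Fan-Glicksberg theorem \cite[Corollary 17.55]{aliprantis}, (ii) implies that the section $E(h,x)\subset K_m$ is nonempty for all $h$ and $x\in K^{m-1}$.

Let $E$ be a set at level $m+1$ that satisfies (i) and has such nonempty sections. For $x\in K^m$ define
\begin{align*}
F_E(h,z,x)&:=y\big(E(h,z,x)\big),\qquad I_E(h,x):=\int F_E(h,z,x)\,P_m(dz|h),\\
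\mathcal TE&:=\{(h,x): x_m\in\Gamma_m(h,x,c)\ \mbox{for some }c\in I_E(h,x)\}.
\end{align*}
By Lemma \ref{tools}(a), $F_E$ has a Borel graph and a Borel selection. In particular, almost everywhere selections can be corrected on a null set. For fixed $(h,z)$, the graph of $F_E$ in $x$ is compact. Lemma \ref{tools}(c) therefore shows that
\begin{equation}\label{closed}
x\mapsto\int F_E(h,z,x)\,\mu(dz)\ \mbox{ has a closed graph, for every $h$ and every finite measure $\mu$.}
\end{equation}
Together with Lemma \ref{tools}(d), this shows that the set
\begin{equation}\label{triples}
\{(h,x,c):c\in I_E(h,x),\ x_m\in\Gamma_m(h,x,c)\}
\end{equation}
is Borel, with a compact section at each $h$. By Lemma \ref{tools}(a), $\mathcal TE$ satisfies (i).

\emph{Step 3: if $E$ is good, so is $\mathcal TE$.} Fix $h$ and write $P_m(\cdot|h)=\mu_0+\sum_{j\ge1}p_j\delta_{z_j}$, where $\mu_0$ is atomless and the $z_j$ are the distinct atoms. Let $(L_j,\psi_j,\Psi_j)$ be given by (ii) for $E$ at $(h,z_j)$. Let $Q$ be a cube centred at $0$ that contains $y(K_{m+1})$. The countable product $L:=K_m\times Q\times\prod_jL_j$ is a convex compactum. For $l=(x_m,c_0,(l_j)_j)\in L$, put
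\[
\psi(l):=x_m,\qquad c(l):=c_0+\sum_jp_j\,y(\psi_j(l_j)).
\]
The series converges uniformly, so $c(\cdot)$ is continuous. With $x=(x_0,\dots,x_m)$, define
\[
\Psi(x_0,\dots,x_{m-1},l):=\Gamma_m(h,x,c(l))\times\int F_E(h,z,x)\,\mu_0(dz)\times\prod_j\Psi_j(x,l_j).
\]
This is a Kakutani correspondence by (\ref{closed}) and Lemma \ref{tools}(b). Suppose that $l$ is a fixed point. Then $c_0$ is the $\mu_0$-integral of a selection of $F_E(h,\cdot,x)$, and $y(\psi_j(l_j))\in F_E(h,z_j,x)$ for each $j$. Giving the selection these values at the points $z_j$ shows that $c(l)\in I_E(h,x)$. Thus $(h,x)\in\mathcal TE$, which proves (ii).

\emph{Step 4: infinitely many levels.} Let $E^k_k$ be the whole space at level $k$. It is good, with $L$ a point. For $m<k$ put $E^k_m:=\mathcal TE^k_{m+1}$. These sets are good, and they decrease in $k$ because $\mathcal T$ is monotone. Hence $E_m:=\bigcap_{k\ge m}E^k_m$ satisfies (i) and has nonempty sections.

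We claim that $E_m\subset\mathcal TE_{m+1}$. Let $(h,x)\in E_m$. For each $k>m$ there is a selection $f_k$ of $F_{E^k_{m+1}}(h,\cdot,x)$ whose integral $c_k$ satisfies $x_m\in\Gamma_m(h,x,c_k)$. Along a subsequence $c_k\to c$, and then $x_m\in\Gamma_m(h,x,c)$. The sets $E^k_{m+1}(h,z,x)$ are compact and decreasing, so every limit point of $(f_k(z))_k$ lies in $F_{E_{m+1}}(h,z,x)$. Lemma \ref{tools}(c) gives $c\in I_{E_{m+1}}(h,x)$, as claimed.

\emph{Step 5: selection.} Choose $\xi_0$ with $(h_0,\xi_0)\in E_0$. Suppose that $\xi(h)=(\xi_0,\dots,\xi_m)$ is Borel and that $(h,\xi(h))\in E_m$ for all $h$. By Step 4 and Lemma \ref{tools}(a), there is a Borel $c(h)$ such that $(h,\xi(h),c(h))$ belongs to (\ref{triples}) with $E=E_{m+1}$. Lemma \ref{tools}(d) gives a Borel $f(h,z)\in F_{E_{m+1}}(h,z,\xi(h))$ with integral $c(h)$. By Lemma \ref{tools}(a) again, there is a Borel $\xi_{m+1}(h,z)\in E_{m+1}(h,z,\xi(h))$ with $y(\xi_{m+1})=f$. This gives (\ref{system}) at level $m$ and continues the induction.
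\te

\textbf{From here through Lemma \ref{rep}, the pattern is ordered, and either Assumption \ref{ass1} holds or there is no private signal.}

By (O1), the audience of a shared signal has a finite complement. Only finitely many signals have a complement of a given size, since their dates are bounded. By (O2), we can therefore list the shared signals as $\zeta_1,\zeta_2,\dots$ so that their audiences are nonincreasing. Let $M\le\infty$ be their number, and let $m$ range over the integers with $0\le m\le M$. At time $t$, player $i$ knows exactly the shared signals $h_m=(\zeta_1,\dots,\zeta_m)$ for some finite \emph{level} $m=\ell(i,t)$. Put $\ell(t):=\max_i\ell(i,t)$ and
\[
t^i_m:=|\{t:\ell(i,t)<m\}|,\qquad T^i_m:=\{t\in T:t^i_m<t\le t^i_{m+1}\}.
\]
The \emph{block} $T^i_m$ consists of the times at which player $i$ has level $m$. It is finite, possibly empty, when $m<M$. If $M<\infty$, then $t^i_{M+1}=\infty$. If $M=\infty$, then $t^i_m\to\infty$.

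By (O2), the audience of a private signal is contained in that of every shared signal. Hence private signals occur only when $M<\infty$, and they are known only at level $M$. Let $\omega^i_t$ be the vector of private signals known to player $i$ at time $t$, and let $\lambda^i_t$ be the product of their measures $\lambda_e$. When there are none, $\omega^i_t$ is constant and $\lambda^i_t$ is a point mass. Thus $o^i_t=(h_m,\omega^i_t)$ for $t\in T^i_m$.

We describe strategies by the sequence form \cite{stengel} within each block. For $t\in T^i_m$ and $\eta\in H^i_t$, let $\sigma^i_t(\omega,\eta)$ be the product of the probabilities that the strategy assigns to the $t$ actions in $\eta$. Let $x^i_t(\omega,\eta)$ be the same product over the times $t^i_m+1,\dots,t$ only. Both depend on $h_m$, and
\begin{equation}\label{sigma}
\sigma^i_0=1,\qquad \sigma^i_t=\sigma^i_{t^i_m}\,x^i_t\quad(t\in T^i_m).
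\end{equation}
For each $h_m$, the \emph{block weights} $(x^i_t)_{t\in T^i_m}$ belong to the set $C^i_m$ of families of functions $x_t(\cdot,\eta)\in L^\infty(\lambda^i_t)$, with values in $[0,1]$, that satisfy
\begin{equation}\label{flow}
\sum_{a\in A_i}x_t(\cdot,(\eta,s,a))=x_{t-1}(\cdot,\eta),\qquad \eta\in H^i_{t-1},\ s\in S_i .
\end{equation}
The right side is read as $1$ at the first time of the block. In the product of the weak* topologies, $C^i_m$ is a convex compactum. It is finite-dimensional when $m<M$.

Conversely, Borel maps $h_m\mapsto x\in C^i_m$, one for each $m$, are the block weights of a strategy. Indeed, the Radon-Nikodym theorem for kernels gives versions of $x_t$ that are jointly Borel in $(h_m,\omega)$. We let $\pi^i_t$ be $x_t$ divided by the left side of (\ref{flow}), and uniform where that side vanishes.

As in the static reduction of \cite{witsenhausen}, we use a reference law that does not depend on the strategies. Let $\PP^0$ be the law under which all players choose uniformly. On the variables up to time $t$,
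\begin{equation}\label{lr}
d\PP^{\bs\pi}/d\PP^0=|\bs A|^t\prod_{j\in N}\sigma^j_t .
\end{equation}
All densities below are taken with respect to the product of the $\PP^0$-law of the shared signals involved, the measures $\lambda^j_t$, and counting measure.

Under $\PP^0$, the vector $(h_{\ell(t)},\bs\omega_t,\bs\eta_t)$ has a Borel density, which we write as $|\bs A|^{-t}k_t$. This is clear when there are no private signals. Under Assumption \ref{ass1}, the vector has a density relative to the product of the $\lambda_e$ and counting measure, and we divide it by the marginal density of $h_{\ell(t)}$. After a change on a null set, $k_t(h,\cdot)$ has total mass $|\bs A|^t$ for every $h$.

For $x\in\prod_{m,j}C^j_m$, define $\sigma^j_t$ by (\ref{sigma}), and define a nonnegative vector $g^i_t(h_{\ell(t)},x;\omega^i,\eta^i)$ by
\[
g^i_t(h_{\ell(t)},x;\omega^i,\eta^i)(\bs s^{-i},\bs a^{-i}):=\sum_{\bs\eta^{-i}}\int k_t(h_{\ell(t)},\bs\omega,\bs\eta)\prod_{j\ne i}\sigma^j_t(\omega^j,\eta^j)\,\lambda^j_t(d\omega^j).
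\]
The sum runs over the histories that end with $(\bs s^{-i},\bs a^{-i})$. Only the blocks of the other players at levels up to $\ell(t)$ enter. For $\eta\in H^i_{t^i_m}$ and $t=t^i_m+1$, put
\[
\bar g^i_m(h_{\ell(t)},x;\eta):=\frac1{|A_i|}\sum_{s\in S_i,a\in A_i}\int\big|g^i_t(h_{\ell(t)},x;\omega,(\eta,s,a))\big|\,\lambda^i_t(d\omega)\ \le|\bs A|^t .
\]
Given a profile $\bs\pi$, we insert its block weights for $x$ and set
\begin{equation}\label{numu}
\nu^i_t:=\E^0[g^i_t\,|\,h_m]\quad(t\in T^i_m),\qquad \mu^i_m:=\E^0[\bar g^i_m\,|\,h_m].
\end{equation}
These do not depend on $\pi^i$. At level $M$ we simply have $\nu^i_t=g^i_t$.

Finally, let $\hat u^i_t(o,s,a,\nu):=|\nu|\,u^i_t(o,s,a,\nu/|\nu|)$, with value $0$ at $\nu=0$. It is continuous in $\nu\ge0$, and $|\hat u^i_t|\le\bar u|\nu|$. For $t\in T^i_m$, $\eta\in H^i_{t^i_m}$ and $x'\in C^i_m$, put
\[
R^i_t(h_m,\eta;x',\nu):=\sum_{\eta'}\int x'_t(\omega,\eta')\,\hat u^i_t\big((h_m,\omega),s',a',\nu(\omega,\eta')\big)\,\lambda^i_t(d\omega).
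\]
Here $\eta'\in H^i_t$ runs over the extensions of $\eta$, and $(s',a')$ is its last pair.

\begin{lemma}\label{rep}
\begin{enumerate}[(a)]
\item Let $\gamma$ be a strategy of player $i$, with weights $\sigma^\gamma$ and $x^\gamma$. Under $(\gamma,\bs\pi^{-i})$, the vector $(h_m,\eta^i_{t^i_m})$ has density $\sigma^\gamma_{t^i_m}\mu^i_m$. For $t\in T^i_m$, the vector $(h_m,\omega^i_t,\eta^i_t)$ has density $\sigma^\gamma_t|\nu^i_t|$, and
\begin{equation}\label{stage}
U^i_t(\gamma,\bs\pi^{-i})=\E^0\Big[\sum_{\eta}\sigma^\gamma_{t^i_m}(\eta)\,R^i_t(h_m,\eta;x^\gamma,\nu^i_t)\Big].
\end{equation}
\item Each $\bar g^i_m$, and each $g^i_t$ with $\ell(i,t)<M$, is a bounded Carath\'eodory function of $(h,x)$ with values in a finite-dimensional space.
\item Let $M<\infty$. For $h_M$ outside a Borel $\PP^0$-null set, the series
\begin{equation}\label{top}
\sum_{t\in T^i_M}\beta^{t-1}R^i_t\big(h_M,\eta;x',g^i_t(h_M,x)\big)
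\end{equation}
converges uniformly in $(x',x)$. Its sum is Borel in $h_M$ and continuous in $(x',x)$.
\end{enumerate}
\end{lemma}
{\it Proof:} (a) By (\ref{lr}), $(h_{\ell(t)},\bs\omega_t,\bs\eta_t)$ has density $k_t\sigma^\gamma_t\prod_{j\neq i}\sigma^j_t$. For $t\in T^i_m$, the factor $\sigma^\gamma_t$ depends only on $(h_m,\omega^i_t,\eta^i_t)$. Integrating out the remaining variables shows that $(h_m,\omega^i_t,\eta^i_t,\bs X^{-i}_t,\bs A^{-i}_t)$ has density $\sigma^\gamma_t\nu^i_t$. This gives the second density, the identity $b^i_t=\nu^i_t/|\nu^i_t|$ almost surely, and (\ref{stage}).

For the first density, let $t=t^i_m+1$. Player $i$ knows $h_m$ before acting at time $t$, so the law of $(h_m,\eta^i_{t-1})$ does not depend on $\gamma_t$. We may take $\gamma_t$ uniform, and the same integration gives $\sigma^\gamma_{t-1}\mu^i_m$.

(b) Measurability in $h$ follows from Fubini's theorem, and the bound is $|\bs A|^t$. Fix $h$ and let a sequence converge to $x$. By (\ref{sigma}), $\sigma^j_t$ is one block weight multiplied by finitely many numbers from earlier blocks, so it converges weak*. The factors of $\prod_{j\ne i}\sigma^j_t$ are bounded and depend on separate variables. Their product thus converges when tested against products of integrable functions, and hence weak*, since such products span a dense subspace of $L^1$. For almost every $\omega^i$, the function $k_t$ is integrable in the other variables. Therefore $g^i_t$ converges $\lambda^i_t$-almost everywhere. It is dominated by the integrable function obtained by replacing each $\sigma^j_t$ with $1$. This proves (b).

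(c) By the same convergence and domination, $\hat u^i_t(\cdot,g^i_t)$ converges in the norm of $L^1(\lambda^i_t)$. Its pairing with a bounded weak* convergent sequence converges. So each term of (\ref{top}) is continuous in $(x',x)$, and it is Borel in $h_M$.

Let all shared signals be drawn by date $t^*$. By (\ref{lr}), the density of $h_M$ under any profile is at most $|\bs A|^{t^*}$ almost surely. Fix $(x',x)$, and apply this to the profile in which the others use the constant block weights $x$, while player $i$ plays uniformly up to $t^i_M$ and then uses $x'$. We get
\[
\sum_{\eta'\in H^i_t}\int x'_t\,|g^i_t|\,d\lambda^i_t\le|A_i|^{t^i_M}|\bs A|^{t^*}\qquad(t\in T^i_M)
\]
almost surely. The left side is continuous on a separable space, so one Borel null set serves for all $t$ and $(x',x)$. As $|\hat u^i_t|\le\bar u|\nu|$, the series converges uniformly.
\te

The Markov property follows from the marginal distributions used in \cite[Lemma 2]{wu}, taken conditionally on the signals. The argument goes back to \cite{derman}.

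\begin{lemma}\label{markov}
If a decentralized game has a Nash equilibrium, then it has a Markov Nash equilibrium.
\end{lemma}
{\it Proof:} The law of the signals does not depend on the profile. Given the signals, the histories $\eta^j_t$, $j\in N$, are independent. The conditional probability of a value of $\eta^j_t$ is a product of terms $q^j_k$ and $\pi^j_k$, so it depends only on $o^j_t$ and $\pi^j$. Let $\rho^j_t(o^j_t;s,a)$ be the resulting conditional law of $(X^j_t,A^j_t)$. Bayes' rule gives $b^i_t=\E[\prod_{j\ne i}\rho^j_t\,|\,o^i_t]$. Thus every $V_i$ depends on the profile only through $(\rho^j)_{j\in N}$.

Define $\phi^j_t(a|o^j_t,s):=\rho^j_t(o^j_t;s,a)/\sum_{a'}\rho^j_t(o^j_t;s,a')$, uniform where the denominator vanishes. Under every strategy,
\[
\sum_{a'}\rho^j_{t+1}(o^j_{t+1};s',a')=\sum_{s,a}\rho^j_t(o^j_t;s,a)\,q^j_t(s'|o^j_{t+1},s,a).
\]
By induction, the Markov strategy $\phi^j$ has the same marginals as $\pi^j$. If $\bs\pi$ is an equilibrium, then $V_i(\gamma,\bs\phi^{-i})=V_i(\gamma,\bs\pi^{-i})\le V_i(\bs\pi)=V_i(\bs\phi)$ for all $i$ and $\gamma$.
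\te

\begin{theorem}\label{thm1}
Let the observation pattern be ordered. Suppose that Assumption \ref{ass1} holds, or that there is no private signal. Then the stochastic game (\ref{model}) under PT has a Nash equilibrium. If the game is also decentralized, it has a Markov Nash equilibrium.
\end{theorem}
{\it Proof:} By Lemma \ref{markov}, only the first assertion needs proof. Put $\kappa^i_m:=\bar u\beta^{t^i_m}/(1-\beta)$.

\emph{Step 1: the system.} We apply Lemma \ref{fix} under $\PP^0$. If $M<\infty$, the levels above $M$ are filled with constant signals and one-point sets. A point of $K_m$ consists, for each player $i$, of block weights in $C^i_m$ and of numbers $Y^i_m(\eta)$, $\eta\in H^i_{t^i_m}$, with $|Y^i_m(\eta)|\le\kappa^i_m|\bs A|^{t^i_m+1}$. These numbers will be continuation values.

For $m<M$, let $G_m$ list the functions $\bar g^i_m$, $(g^i_t)_{t\in T^i_m}$ and $Y^i_{m+1}$ for all $i$. Let $G_M$ list only the $\bar g^i_M$. The blocks below level $M$ are finite, so Lemma \ref{rep}(b) gives hypothesis (b) of Lemma \ref{fix}. Denote the corresponding components of $c\in Q_m$ by $\mu^i$, $(\nu^i_t)$ and $\bar Y^i$. We choose the box so that $\nu^i_t\ge0$ and $0\le\mu^i\le|\bs A|^{t^i_m+1}$.

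For $m<M$, $\eta\in H^i_{t^i_m}$ and $x'\in C^i_m$, define
\begin{equation}\label{Phi}
\Phi^i_m(\eta;x'):=\sum_{t\in T^i_m}\beta^{t-1}R^i_t(h_m,\eta;x',\nu^i_t)+\sum_{\eta'}x'_{t^i_{m+1}}(\eta')\,\bar Y^i(\eta'),
\end{equation}
where $\eta'\in H^i_{t^i_{m+1}}$ runs over the extensions of $\eta$. For an empty block this means $\bar Y^i(\eta)$. Let $\Phi^i_M$ be the sum (\ref{top}), and let it be $0$ on the exceptional null set. The correspondence $\Gamma_m$ imposes two conditions for every $i$ and $\eta$:
\begin{itemize}
\item the block weights of player $i$ maximize $\Phi^i_m(\eta;\cdot)$ over $C^i_m$;
\item $Y^i_m(\eta)$ is the point of $[-\kappa^i_m\mu^i(\eta),\kappa^i_m\mu^i(\eta)]$ nearest to this maximum.
\end{itemize}
The constraints (\ref{flow}) do not link extensions of different $\eta$, so all the maxima are attained simultaneously. The objectives are affine in $x'$, Borel in $h_m$ and continuous in the other arguments. Hence $\Gamma_m$ has a Borel graph and is Kakutani for each $h_m$.

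Take a solution of (\ref{system}), and let $\bs\pi$ be a profile with its block weights. The components of $c$ are then the quantities (\ref{numu}) of this profile and $\bar Y^i=\E^0[Y^i_{m+1}|h_m]$. Fix a player $i$ and omit the index $i$ from the blocks, weights and values. Write $x^\pi$ for the block weights of $\pi^i$.

\emph{Step 2: the truncation has no effect.} Let $\gamma$ play uniformly up to time $t_m$ and follow $\pi^i$ afterwards. Fix $\eta\in H_{t_m}$ and a Borel set $B$, and let $p$ be the probability of $\{h_m\in B,\ \eta_{t_m}=\eta\}$ under $(\gamma,\bs\pi^{-i})$. We have $|\hat u_t|\le\bar u|\nu_t|$, and $|Y_{m+1}|\le\kappa_{m+1}\mu_{m+1}$ by construction. The densities in Lemma \ref{rep}(a) therefore give
\begin{align*}
|A_i|^{-t_m}\E^0\big[1_B(h_m)\,|\Phi_m(\eta;x^\pi)|\big]&\le\Big(\sum_{t\in T_m}\beta^{t-1}\bar u+\kappa_{m+1}\Big)p=\kappa_m\,p\\
&=|A_i|^{-t_m}\E^0\big[1_B(h_m)\,\kappa_m\mu_m(\eta)\big],
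\end{align*}
where $\kappa_{M+1}:=0$. Since $B$ is arbitrary, $|\Phi_m(\eta;x^\pi)|\le\kappa_m\mu_m(\eta)$ almost surely. Consequently
\begin{equation}\label{bellman}
Y_m(\eta)=\Phi_m(\eta;x^\pi)=\max_{x'\in C_m}\Phi_m(\eta;x')\qquad\PP^0\mbox{-almost surely.}
\end{equation}

\emph{Step 3: verification.} Now let $\gamma$ be any strategy of player $i$, and put
\[
W_m(\gamma):=\E^0\Big[\sum_{\eta}\sigma^\gamma_{t_m}(\eta)Y_m(\eta)\Big],
\]
with $W_{M+1}:=0$ when $M<\infty$. For $m<M$, the weight $\sigma^\gamma_{t_{m+1}}(\eta')$ is a function of $h_m$. So (\ref{bellman}), (\ref{Phi}) and (\ref{stage}) yield
\[
W_m(\gamma)\ge\sum_{t\in T_m}\beta^{t-1}U^i_t(\gamma,\bs\pi^{-i})+W_{m+1}(\gamma),
\]
with equality for $\gamma=\pi^i$. The same holds for $m=M$ by (\ref{top}). If $M=\infty$, Lemma \ref{rep}(a) gives $|W_m(\gamma)|\le\kappa_m\to0$. Summing over $m$, we obtain $V_i(\gamma,\bs\pi^{-i})\le W_0(\gamma)=Y_0(\emptyset)$, with equality for $\gamma=\pi^i$. Thus $\bs\pi$ is a Nash equilibrium.
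\te

\begin{remark}
\begin{enumerate}[(a)]
\item By Remark \ref{rem1}, Theorem \ref{thm1} contains \cite[Theorem 1]{wu}.
\item The form (\ref{u}) was not used. It is enough that the $u^i_t$ are uniformly bounded, Borel in $o$ and continuous in $b$. Rank-dependent weighting, with continuous weights for gains and losses, is therefore covered.
\item Suppose that $u^i_t=0$ after a horizon $\bar T$. Then (O1) can be dropped. It suffices that (O2) holds, with audiences cut off at $\bar T$, for the signals known to two players at time $\bar T$. To see this, reveal those signals to everybody at time $\bar T+1$ and cancel all other observations after $\bar T$. The payoffs are unchanged and the new pattern is ordered.
\end{enumerate}
\end{remark}

\section{The Nonexistence of Nash Equilibria}\label{sec4}

Lemma \ref{fix} needs each $G_m$ to be finite-dimensional. In the game, this reflects the fact that only finitely many decisions are taken, given $h_m$, without knowing $\zeta_{m+1}$. In a pattern that is not ordered, a player who does not know a shared signal can be given infinitely many such decisions. We use them as tests that force another player's strategy to satisfy an equation with no measurable solution. Separating families of test functions appear in counterexamples to purification such as \cite{khan}. The final parity argument is of the kind used in \cite{simon,levy,hellman}.

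\begin{theorem}\label{thm2}
Suppose that the observation pattern is not ordered, and let $\beta\in(0,1)$. Then there is a game with this pattern and discount factor that has no Nash equilibrium. Its signals are mutually independent and unaffected by the play, and all $v_i$ and $w_i$ are the identity.

Consequently, a pattern is ordered if and only if every game with this pattern that satisfies Assumption \ref{ass1} has a Nash equilibrium.
\end{theorem}
{\it Proof:} \emph{Step 1: three roles.} Some shared signal $e$ violates (O2) or (O1).

In Case A, there is a signal $e'$ with $D_e\not\subset D_{e'}$ and $D_{e'}\not\subset D_e$. Choose $(i,t)\in D_e\setminus D_{e'}$ and $(j,s)\in D_{e'}\setminus D_e$. Then $i\ne j$, because $i=j$ would force both $t<s$ and $s<t$. As $e$ is shared, there is $(i',t')\in D_e$ with $i'\neq i$. If $i'=j$, then $t'>s$. Put $t_0:=\max\{s,t,t'\}$.

In Case B, some player $j$ never learns $e$. Choose $(i,t),(i',t')\in D_e$ with $i\ne i'$, and put $t_0:=\max\{t,t'\}$.

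We call $i$ the copier, $i'$ the relay and $j$ the tester.

\emph{Step 2: the game.} Signal $e$ is a sequence $z=(z_1,z_2,\dots)$ of independent fair signs. In Case A, signal $e'$ is an independent integer $J$ with $\PP(J=k)=2^{-k}$, $k\ge1$. All other signals are constant, so Assumption \ref{ass1} holds. Write $\langle\cdot,\cdot\rangle$ for the inner product under the law of $z$, and $\theta z=(z_2,z_3,\dots)$. Let $\varphi_1,\varphi_2,\dots$ list the indicators of the cylinder sets, and put $\bar\varphi_k(z):=\frac12(\varphi_k(1,z)+\varphi_k(-1,z))$. Then
\begin{equation}\label{adjoint}
\langle\bar\varphi_k,f\rangle=\langle\varphi_k,f\circ\theta\rangle\qquad\mbox{for every bounded Borel }f.
\end{equation}

Every action set is $\{-1,1\}^2$, and only the following choices matter. The copier chooses two signs $(\alpha,\alpha')$ at time $t$. The relay chooses a sign $\alpha''$ at time $t'$. In Case A, the tester chooses a sign $a$ at time $s$, and we put $\varepsilon_k:=a1_{\{J=k\}}$ and $c_k:=2^{-k}$. In Case B, the tester chooses a sign $a_k$ at each time $t_0+k$, and we put $c_k:=\beta^k$ and $\varepsilon_k:=c_ka_k$. The three roles earn
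\begin{align*}
\mbox{tester:}&\quad\sum_k\varepsilon_k\Big[\varphi_k(z)\Big(\alpha-\frac{z_1}4\Big)+\frac12\bar\varphi_k(z)\,\alpha'\Big],\\
\mbox{copier:}&\quad-\alpha\sum_k\varepsilon_k\varphi_k(z)+\alpha'\alpha'',\\
\mbox{relay:}&\quad\alpha\alpha''.
\end{align*}
A player with two roles earns the sum, and a player with none earns $0$.

These earnings fit the model (\ref{model}) as follows. The state of each player records that player's own relevant signs up to time $t_0$. In Case A, all earnings fall due at time $t_0$. In Case B, the $k$th terms of the two series, divided by $c_k$, fall due at time $t_0+k$, and the other terms at time $t_0$. An amount $F$ due to a player is a function of the signals and the current states and actions, and $|F|\le3$. The next state of the copier has, for that player, an additional sign with mean $F/3$, and the player is then paid three times this sign. All state sets are finite. The additional signs are seen only by the copier, after the copier's relevant move. Each criterion equals $\beta^{t_0}$ times the expected earnings.

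\emph{Step 3: reduced payoffs.} Given a profile, let $f,f',f''$ be the conditional means of $\alpha,\alpha',\alpha''$ given $z$. Put
\[
\bar\varepsilon_k:=\E[\varepsilon_k]\in[-c_k,c_k],\qquad g:=\sum_k\bar\varepsilon_k\varphi_k,\qquad f^*(z):=\frac{z_1}4-\frac12f'(\theta z).
\]
When they make their choices, the tester knows nothing about $z$ and the copier knows nothing about $J$. So $(\varepsilon_k)_k$ is independent of $(z,\alpha,\alpha')$, and $(\alpha,\alpha')$ is independent of $\alpha''$ given $z$. By (\ref{adjoint}), the expected earnings of the tester, the copier and the relay are
\[
\langle g,f-f^*\rangle,\qquad-\langle g,f\rangle+\langle f',f''\rangle,\qquad\langle f,f''\rangle .
\]
The tester can realize any $(\bar\varepsilon_k)\in\prod_k[-c_k,c_k]$. The copier can realize any pair $(f,f')$ of Borel functions with values in $[-1,1]$, and the relay any such $f''$. If $i'=j$, the two roles act at different times and their variables can be chosen separately.

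\emph{Step 4: contradiction.} Suppose that the profile is a Nash equilibrium. Since $|f^*|\le1$, the copier could replace $f$ by $f^*$ and keep $f'$. Hence $\langle g,f-f^*\rangle\le0$. Optimality of the tester gives
\[
\sum_kc_k\,|\langle\varphi_k,f-f^*\rangle|=\langle g,f-f^*\rangle\le0 .
\]
So $f-f^*$ has integral zero on every cylinder set, and
\begin{equation}\label{copy}
f(z)=\frac{z_1}4-\frac12f'(\theta z)\qquad\mbox{almost surely.}
\end{equation}
Almost surely on $\{f\ne0\}$, optimality of the relay gives $f''=\operatorname{sign}f$, and then optimality of the copier gives $f'=\operatorname{sign}f$.

Let $B:=\{|f'|=1\}$. Changing $z_1$ changes the right side of (\ref{copy}) by $1/2$, so $\PP(B)\ge\PP(f\ne0)\ge1/2$. If $\theta z\in B$, the right side of (\ref{copy}) has the sign of $-f'(\theta z)$. Hence $f'=-f'\circ\theta$ almost surely on $\theta^{-1}B$, and $\theta^{-1}B\subset B$ up to a null set. The shift $\theta$ is measure preserving and ergodic, so $\PP(B)=1$. Thus $f'=-f'\circ\theta=f'\circ\theta^2$ almost surely. Since $\theta^2$ is ergodic too, $f'$ is almost surely a constant, and this constant equals its own negative. This contradicts $|f'|=1$.

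The last assertion follows from this example and Theorem \ref{thm1}.
\te

\begin{remark}
Two players suffice in Case A. For instance, player 1 privately learns an integer at time $1$, and both players learn $z$ at time $2$. Thus a game with only private signals has an equilibrium under Assumption \ref{ass1}, and a game with only public signals always has one, but the order matters when both are present.
\end{remark}

\section{Applications in the Smart Grid}\label{sec5}

We take the prosumer model of \cite{etesami,wu}. Prosumer $i$ has a storage level $X^i_t\in\{0,\dots,\bar S_i\}$, with $X^i_1$ given, and chooses a consumption $L^i_t$ and a purchase $B^i_t$ from finite sets of integers. With an integer-valued net generation $G^i_t$, the storage follows
\[
X^i_{t+1}=\min\big\{\max\{0,X^i_t+G^i_t+B^i_t-L^i_t\},\bar S_i\big\}.
\]
The payoff is the satisfaction from consumption, less the costs of purchase and storage. The tariff depends on the purchases of all prosumers. We let it depend also on the signals that the prosumer has received, subject to the boundedness required in Section \ref{sec2}.

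In \cite[Assumption 1]{wu}, the variables $G^1_t,\dots,G^n_t$ are independent. We replace this by the following description.
\begin{enumerate}
\item The weather $(\mathcal W_t)_{t\in T}$ is an exogenous process in a Borel space, with an arbitrary law. Prosumer $i$ receives $\mathcal W_t$ at time $t+\delta_i$, where $\delta_i\ge0$ is an integer.
\item The vector $(G^1_t,\dots,G^n_t)$ is drawn from an arbitrary Borel kernel given $\mathcal W_1,\dots,\mathcal W_{t+1}$.
\item The utility company may publish a real-valued price index at each time $t\ge2$. It is drawn from a Borel kernel given the weather so far and the latest purchases, and everybody sees it at once.
\end{enumerate}

\begin{proposition}\label{prop1}
\begin{enumerate}[(a)]
\item Without the price index, the game among prospect prosumers has a Nash equilibrium for all delays $\delta_1,\dots,\delta_n$. There is a Markov one if the kernel in item 2 is a product whose $i$th factor depends only on the weather received by prosumer $i$ up to time $t+1$.
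\item With the price index, the pattern is ordered if and only if $\max_i\delta_i-\min_i\delta_i\le1$. In that case the game has a Nash equilibrium.
\end{enumerate}
\end{proposition}
{\it Proof:} Every signal eventually reaches everybody. So (O1) holds and there is no private signal. The audiences $\{(i,s):s\ge t+\delta_i\}$ of the weather decrease in $t$. Theorem \ref{thm1} gives (a), since the additional condition makes the game decentralized.

The price index of date $t'$ has audience $N\times\{s:s\ge t'\}$, which decreases in $t'$. It contains the audience of $\mathcal W_t$ exactly when $t'\le t+\min_i\delta_i$, and it is contained in that audience exactly when $t'\ge t+\max_i\delta_i$. Hence (O2) holds exactly when no integer lies strictly between $\min_i\delta_i$ and $\max_i\delta_i$. Theorem \ref{thm1} completes (b).
\te

\begin{remark}
Two other natural arrangements are not ordered. If each prosumer measures a local signal and passes it to the others one period later, (O2) fails. If a regional report reaches two prosumers and never a third, (O1) fails. By Theorem \ref{thm2}, an existence proof for these arrangements must use more than the pattern and Assumption \ref{ass1}. We do not assert that the particular prosumer payoffs produce a counterexample.
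\end{remark}

\section{Conclusions}\label{sec6}

We have extended the equilibrium theorem of \cite{wu} from finite independent chains to coupled chains with public, private and delayed Borel signals. Under the usual density condition, an exact Nash equilibrium is guaranteed precisely for the ordered observation patterns. The existence proof groups the decisions by the number of shared signals known. It convexifies the atomless part of each signal and solves the atomic part within one fixed point problem. For every other pattern, countably many tests force an equation that has no measurable solution.

The proof gives no algorithm. It also remains to find the corresponding characterization within the decentralized games, since the game in Theorem \ref{thm2} has coupled transitions.

\end{document}
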